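# Over-Parameterized Matrix Sensing in Three Inequalities: Short Proofs of the Curses of Symmetry and Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong, Ding and Du proved that gradient descent (GD) for over-parameterized asymmetric matrix sensing, started from a small imbalanced random point of scale $\alpha$, converges to the ground truth at the rate $\exp(-\Omega(\alpha^2T))$. Their proof imports a global convergence theorem and then follows the trajectory through three further phases. We give a self-contained proof consisting of a descent inequality, a lower bound on the Gram matrix of the factors by an *indefinite* matrix, and a Polyak–Łojasiewicz inequality. It needs weaker conditions on the step size and the measurements, and it has no burn-in time. We also prove their $\Omega(1/T^2)$ lower bound for the symmetric parameterization by following one singular value. The only results we import are two standard bounds for Gaussian matrices.

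## 1 Introduction

Matrix sensing is a basic model for studying how extra parameters affect optimization. The task is to recover a matrix $M^\star\in\mathbb R^{n\times n}$ of rank $r$ from linear measurements, using factors with $k>r$ columns. Xiong, Ding and Du (2024), cited below as XDD, found that GD converges polynomially with a symmetric parameterization and linearly with an asymmetric one. The second statement is their main theorem. This paper gives short proofs of both.

### 1.1 Setting 1: Symmetric Parameterization

Here $M^\star$ is positive semidefinite and GD minimizes $\frac12\|XX^\top-M^\star\|_F^2$ over $X\in\mathbb R^{n\times k}$.

**Contribution 1: A Deterministic Lower Bound for Every $k>r$.** XDD control the pairwise angles between the rows of $X_t$, which requires a large $k$. Our argument uses no angles.

**Theorem 1 (Informal).** *From every small initialization of rank greater than $r$, GD with a small step size satisfies $\|X_tX_t^\top-M^\star\|_F^2=\Omega(1/t^2)$.*

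**Technical Insight:** The $(r+1)$-th eigenvalue $z_t$ of $X_tX_t^\top$ bounds the error from below. Up to a summable relative error, one step decreases it by at most $O(\eta z_t^2)$, where $\eta$ is the step size.

### 1.2 Setting 2: Asymmetric Parameterization

Now $M^\star$ is any matrix of rank $r$, and GD fits $FG^\top$ to its measurements, with $F,G\in\mathbb R^{n\times k}$.

**Contribution 2: A Self-Contained Proof of Global Exact Convergence.** XDD reach a neighborhood of $M^\star$ by citing the main theorem of Soltanolkotabi, Stöger and Xie (2023). They continue through three phases with seventeen induction hypotheses in total. Our three inequalities replace both the cited theorem and these phases.

**Theorem 2 (Informal).** *From an imbalanced Gaussian initialization of small scale $\alpha$, GD with a small step size $\eta$ satisfies, with high probability, $\|F_tG_t^\top-M^\star\|_F^2\le2\|M^\star\|_F^2(1-\eta\alpha^2/16)^t$ for all $t\ge0$.*

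**Technical Insight:** We never show separately that GD enters a neighborhood of the solution. The imbalance gives $F^\top F\succeq\Omega(\alpha^2)I$, so the gradient detects any error in the column space of $F$. The remaining error has its rows in the row space of $M^\star$. The gradient detects this part too once
$$GG^\top\succeq\alpha^2(2\hat V\hat V^\top-I),$$
where $\hat V$ approximately spans that row space. This bound holds after a short time and then forever.

The indefiniteness of the bound is what makes it easy to propagate. A positive semidefinite lower bound must have its range inside a column space that moves with $t$. An indefinite bound can keep fixed eigenvectors.

**Scope.** Each of the two printed statements in XDD omits a smallness condition on $\alpha$ that its proof uses. We keep these conditions and identify them in Sections 4 and 5. We do not revisit their $\alpha$-independent rate for $k=r$ or their accelerated method.

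## 2 Related Work

Table 1 lists the closest results on unregularized GD for over-parameterized asymmetric sensing.

| Work | Initialization | Error tends to $0$ | Early iterations |
|---|---|---|---|
| Soltanolkotabi et al. (2023) | Random | Not shown | Signal and nuisance decomposition |
| Wind (2023) | Random, large $k$ | Not shown | Eight coupled bounds on a perturbed flow |
| XDD | Random, imbalanced | Yes | Cited from the first row |
| Theorem 5 | Random, imbalanced | Yes | One matrix inequality |

*Table 1: Global analyses for $k>r$. The first two need a restricted isometry only of order $O(r)$. The last two assume order $2k+1$.*

**Small Initialization.** Stöger and Soltanolkotabi (2021) observed that the first iterations act as a power method for $\mathcal A^*\mathcal A(M^\star)$. Our choice of reference subspace comes from that observation. Stacking the two factors is standard (Tu et al., 2016), and rewritings of the update like (13) appear in the first two works of Table 1.

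**Imbalance and Gradient Inequalities.** The conservation of $F^\top F-G^\top G$ under gradient flow appears in Du, Hu and Lee (2018). The idea that its positive definiteness drives linear convergence in matrix sensing is due to XDD. For wide linear networks, Min et al. (2021) and Xu et al. (2025) use imbalance to obtain the gradient inequality of Polyak (1963). Josz and Ouyang (2026) prove such an inequality near almost every global minimizer of asymmetric sensing. That result is local, whereas Lemma 10 does not require a small error.

**Comparison Arguments.** Ben Arous et al. (2025) analyze quadratic networks through the monotonicity of matrix Riccati equations in the Loewner order. Describing invariant cones by indefinite quadratic forms is classical in hyperbolic dynamics (Lewowicz, 1980). Lemma 9 combines these two ideas.

**Slowdown Due to Over-Parameterization.** Ye and Du (2021) prove one-step bounds on the smallest singular value when $k=r$. Appendix A applies a bound of this kind to the $(r+1)$-th singular value. Chen, Zhang and Zhang (2026) obtain sublinear rates under a balancing regularizer. Their diagonal example obeys the scalar recursion that underlies Appendix A.

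## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the spectral or Euclidean norm, $s_i(\cdot)$ for the $i$-th largest singular value, and $\succeq$ for the Loewner order. Put $\sigma_i=s_i(M^\star)$ and $\kappa=\sigma_1/\sigma_r$. The symbols $O$ and $\Omega$ hide only absolute constants in the formal statements and proofs. As in XDD, $M^\star$ is square.

**Asymmetric Matrix Sensing.** Fix a linear map $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$. Write
$$E_t=F_tG_t^\top-M^\star,\qquad R_t=\mathcal A^*\mathcal A(E_t),\qquad L_t=\tfrac12\|\mathcal A(E_t)\|^2 .$$
GD on this loss is
$$F_{t+1}=F_t-\eta R_tG_t,\qquad G_{t+1}=G_t-\eta R_t^\top F_t.\tag{1}$$

**Definition 3 (Restricted Isometry Property).** The map $\mathcal A$ has the RIP of order $2k+1$ with constant $\delta$ if $\big|\|\mathcal A(Y)\|^2-\|Y\|_F^2\big|\le\delta\|Y\|_F^2$ whenever $\operatorname{rank}Y\le2k+1$.

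A standard consequence is
$$\|\mathcal A^*\mathcal A(Y)-Y\|\le\delta\|Y\|_F\qquad\text{if }\operatorname{rank}Y\le2k.\tag{2}$$
To see this, let $\|Y\|_F=1$ and let $u,v$ be unit vectors. Apply the RIP to $Y\pm uv^\top$ and subtract. This gives $u^\top(\mathcal A^*\mathcal A(Y)-Y)v\le\delta$.

**Symmetric Matrix Factorization.** For positive semidefinite $M^\star$, the update is
$$X_{t+1}=X_t-2\eta(X_tX_t^\top-M^\star)X_t.\tag{3}$$

**Gaussian Matrices.** Let $\Gamma$ be a $p\times d$ matrix with independent $\mathcal N(0,1)$ entries, where $p\ge d$. For $u\ge0$, each of the two bounds
$$s_d(\Gamma)\ge\sqrt p-\sqrt d-u,\qquad s_1(\Gamma)\le\sqrt p+\sqrt d+u\tag{4}$$
fails with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). There are also absolute constants $C,c'>0$ such that, for all $\upsilon>0$,
$$\mathbb P\big(s_d(\Gamma)\le\upsilon(\sqrt p-\sqrt{d-1})\big)\le(C\upsilon)^{p-d+1}+e^{-c'p}\tag{5}$$
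(Rudelson and Vershynin, 2009, Theorem 1.1).

## 4 Lower Bound for Symmetric Matrix Factorization

**Theorem 4.** *Let $r<\min\{n,k\}$ and $0<\eta\le1/(8\sqrt\kappa\,\sigma_1)$. If $\|X_0\|_F^2\le\sigma_1$ and $s_{r+1}(X_0)>0$, then the iterates (3) satisfy*
$$\|X_tX_t^\top-M^\star\|\ge\frac1{2s_{r+1}(X_0)^{-2}+10\eta t}\qquad\text{for all }t\ge0.$$
*In particular, let $X_0$ have independent $\mathcal N(0,\alpha^2/k)$ entries, with $k\ge16(r+1)$ and $0<\alpha^2\le\sigma_1/(4n)$. With probability at least $1-2ne^{-k/32}$, the error is at least $1/(8\alpha^{-2}+10\eta t)$ for all $t\ge0$.*

The proof is in Appendix A.

**Comparison with XDD.** The hypotheses in Section 4 of XDD imply those of the Gaussian case. Put $\ell=\log(\sqrt{r\sigma_1}/\alpha)$. The last step of their proof also assumes $\ell\alpha^2=O(\sigma_r)$. Under this assumption, for $t=\Omega(\ell/(\eta\sigma_r))$, both $\alpha^{-2}$ and $\eta t$ are $O(\sigma_r\eta t/(\ell\alpha^2))$. Hence
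$$\|X_tX_t^\top-M^\star\|_F=\Omega\Big(\frac{\ell\alpha^2}{\sigma_r\eta t}\Big),$$
which is their stated bound improved by a factor of $n$.

## 5 Convergence of Asymmetric Matrix Sensing

We use the initialization of XDD:
$$F_0=\alpha\tilde F_0,\qquad G_0=(\alpha/3)\tilde G_0,$$
where all entries of $\tilde F_0,\tilde G_0\in\mathbb R^{n\times k}$ are independent $\mathcal N(0,1/n)$. For a parameter $\upsilon\in(0,1]$, put
$$\zeta=\frac{\sqrt k-\sqrt{r-1}}{\sqrt{2n}},\qquad\omega=\upsilon\zeta.$$

**Theorem 5.** *There are absolute constants $c,c',C>0$ with the following property. Let $r\le k\le n/8$, let $\mathcal A$ have the RIP of order $2k+1$ with constant $\delta$, and suppose that*
$$\delta\le\frac{c\,\sigma_r}{\|M^\star\|_F},\qquad0<\alpha^2\le\frac{c\,\sigma_r\,\omega^{34\kappa}}{\sqrt k},\qquad0<\eta\le\frac{c\,\alpha^2}{\|M^\star\|_F^2}.\tag{6}$$
*Then, with probability at least $1-5e^{-c'k}-(C\upsilon)^{k-r+1}$, the iterates (1) satisfy*
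$$\|F_tG_t^\top-M^\star\|_F^2\le2\|M^\star\|_F^2\Big(1-\frac{\eta\alpha^2}{16}\Big)^t\qquad\text{for all }t\ge0.$$

The proof is in Appendix B. The main theorem of XDD (their Section 5.2) follows.

**Corollary 6.** *Let $c_1>0$ be a small absolute constant, let $C_0\ge17$, and let $r<k<n/8$. Suppose that $\mathcal A$ has the RIP of order $2k+1$ with $\delta\sqrt{2k+1}\le c_1/(\kappa^3\sqrt r)$, that $\eta\le c_1\alpha^4/\sigma_1^3$, and that*
$$\alpha\le\min\{c_1\kappa^{-2}\sqrt{\sigma_r},\ \alpha_0\},\qquad\alpha_0=\frac{c_1\sqrt{\sigma_1}}{k^5(2n)^2}\Big(\frac{\upsilon\zeta}{\kappa^2}\Big)^{C_0\kappa}.$$
*Then, with the probability given in Theorem 5,*
$$\|F_tG_t^\top-M^\star\|_F^2\le\frac{\sigma_r^4n}{\alpha^4\kappa^2}\Big(1-\frac{\eta\alpha^2}8\Big)^{t/4}\qquad\text{for all }t\ge0.$$

*Proof.* The bound $\alpha\le\alpha_0$ gives $\alpha^2\le c_1^2\sigma_r\omega^{34\kappa}/k^{10}$. In particular $\alpha^2\le\sigma_1/r$, so $\eta\le c_1\alpha^2/(r\sigma_1^2)$. Since $\|M^\star\|_F\le\sqrt r\sigma_1$, all of (6) holds. Finally, $2\|M^\star\|_F^2\le n\sigma_1^2\le n\sigma_r^4/(\alpha^4\kappa^2)$, and $(1-x/16)^4\le1-x/8$ for $x\in[0,1]$. ∎

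**Discussion of the Parameters.** XDD impose further upper bounds on $\eta$ and $\delta$, and they state the conclusion only after a burn-in time. Neither restriction is needed. Theorem 5 allows a step size of order $\alpha^2$ in place of $\alpha^4$, and its bound on $\delta$ does not involve $k$ or $\alpha$.

**The Factor $\upsilon$ in $\alpha_0$.** XDD take $\alpha_0$ from the main theorem of Soltanolkotabi et al. (2023), which is the first step of their proof. In that theorem the probability parameter multiplies $\sqrt k-\sqrt{r-1}$, as it does above. The display in XDD drops this factor, and we have restored it.

Theorem 5 also covers most of the statement as printed. For any fixed $p\ge1$, taking $C_0\ge17(p+1)$ covers every $\upsilon\ge\zeta^p$. If $k\ge2r$, it covers every $\upsilon$: since $\zeta\le1/4$, a large absolute $p$ gives $(C\zeta^p)^{k-r+1}\le e^{-k/2}$, which their failure probability absorbs. When $k<2r$ and $\upsilon<\zeta^p$, we need the restored factor, as does the proof in XDD.

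## 6 Conclusion

The symmetric slowdown is visible in a single eigenvalue. The asymmetric linear rate follows from two lower bounds of size $\alpha^2$, one from the imbalance and one from an indefinite barrier. Together they give a gradient inequality whether or not the iterate is close to $M^\star$. We have not tried to optimize the exponent $34\kappa$ in (6).

---

# Appendix

## A Proof of Theorem 4

After a rotation, $M^\star=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r,0,\dots,0)$. Put $h=2\eta$ and $D_t=I-hX_tX_t^\top$. Then
$$X_{t+1}=(D_t+h\Sigma)X_t,\qquad h\sqrt\kappa\,\sigma_1\le\tfrac14.$$

**Boundedness.** The function $f(s)=s(1-hs^2)$ is increasing on $[0,\sqrt{\sigma_1}]$. So if $\|X_t\|^2\le\sigma_1$, then $s_i(D_tX_t)=f(s_i(X_t))$ for all $i$, and
$$\|X_{t+1}\|\le f(\sqrt{\sigma_1})+h\sigma_1^{3/2}=\sqrt{\sigma_1}.$$
Thus $\|X_t\|^2\le\sigma_1$ and $D_t\succeq\frac34I$ for all $t$.

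**A Summable Error.** Let $U_t$ consist of the first $r$ rows of $X_t$, let $J_t$ consist of the others, and put $b_t=\|U_tJ_t^\top\|$. We have $J_{t+1}=J_t(I-hX_t^\top X_t)$ and
$$(I-hX_t^\top X_t)^2\preceq I-hX_t^\top X_t\preceq I-hU_t^\top U_t.$$
Hence $\|J_{t+1}\|_F^2\le\|J_t\|_F^2-hb_t^2$, and so $h\sum_tb_t^2\le\sigma_1$. The numbers $\varepsilon_t=2h^3\sigma_1b_t^2$ therefore satisfy $\sum_t\varepsilon_t\le1/8$.

**One Step.** Let $w=(w_1,w_2)\in\mathbb R^r\times\mathbb R^{n-r}$ and $p=\|\Sigma^{1/2}w\|$. Then $\|\Sigma w\|\le\sqrt{\sigma_1}\,p$ and $\|w_1\|\le p/\sqrt{\sigma_r}$. Therefore
$$\begin{aligned}w^\top\Sigma D_tw&\ge p^2-h\|\Sigma w\|\,\|U_tU_t^\top w_1+U_tJ_t^\top w_2\|\\&\ge\tfrac34p^2-h\sqrt{\sigma_1}\,b_t\,p\|w\|\ \ge\ -\tfrac13h^2\sigma_1b_t^2\|w\|^2.\end{aligned}$$
Since $\|w\|\le\frac43\|D_tw\|$, we obtain
$$\|(D_t+h\Sigma)w\|^2\ge\|D_tw\|^2+2h\,w^\top\Sigma D_tw\ge(1-\varepsilon_t)\|D_tw\|^2.$$
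Take $w=X_tv$ for $v\in\mathbb R^k$ and apply the Courant–Fischer theorem. For $z_t=s_{r+1}(X_t)^2$, this gives
$$z_{t+1}\ge(1-\varepsilon_t)\,z_t(1-hz_t)^2.$$

**The Rate.** On $[0,1/4]$ we have $(1-x)^{-2}\le1+4x$. So $z_{t+1}^{-1}\le(1-\varepsilon_t)^{-1}(z_t^{-1}+4h)$. Because $\prod_t(1-\varepsilon_t)\ge7/8$,
$$z_t^{-1}\le\tfrac87(z_0^{-1}+4ht)\le2z_0^{-1}+10\eta t.$$
As $\Sigma$ has rank $r$, Weyl's inequality gives $\|X_tX_t^\top-\Sigma\|\ge z_t$. This proves the first claim.

For Gaussian $X_0$, apply (4) with $u=\sqrt k/4$ to each row and to the block of the first $r+1$ rows. With probability at least $1-(n+1)e^{-k/32}$, every row has norm at most $2\alpha$ and $s_{r+1}(X_0)\ge\alpha/2$. Then $\|X_0\|_F^2\le\sigma_1$, and the first claim applies. ∎

## B Proof of Theorem 5

### B.1 Preliminaries

Divide $M^\star$ by $\sigma_r$, divide $F_t,G_t,\alpha$ by $\sqrt{\sigma_r}$, and multiply $\eta$ by $\sigma_r$. This preserves (1), (6) and the conclusion, so we assume $\sigma_r=1$.

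Put $\rho=\|M^\star\|_F$. Then $\max\{\kappa,\sqrt r\}\le\rho\le\kappa\sqrt k$. Since $\omega\le1/4$, condition (6) gives
$$\delta\rho\le c,\qquad\eta\rho^2\le c\alpha^2,\qquad\sqrt k\,\alpha^2\le c\,\omega^{34\kappa},\qquad\alpha^2\rho\le c\,\omega^2.\tag{7}$$
In particular $\delta$, $\alpha^2$ and $\eta\rho$ are at most $c$. Throughout, $c$ is sufficiently small, and the constants in $O(\cdot)$ do not depend on it.

Define
$$W_t=\begin{pmatrix}F_t\\G_t\end{pmatrix},\qquad Z_t=W_tW_t^\top,\qquad\Delta_t=F_t^\top F_t-G_t^\top G_t,\qquad\operatorname{sym}(Y)=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.$$
The squared norm of the gradient is $g_t^2=\|R_tG_t\|_F^2+\|R_t^\top F_t\|_F^2$.

Let $\hat M=\mathcal A^*\mathcal A(M^\star)$. By (2) and Weyl's inequality,
$$\|\hat M-M^\star\|\le c,\qquad s_r(\hat M)\ge1-c,\qquad s_{r+1}(\hat M)\le c.\tag{8}$$
Let $\hat U,\hat V\in\mathbb R^{n\times r}$ contain the top $r$ left and right singular vectors of $\hat M$. The matrix $S=\operatorname{sym}(\hat M)$ has eigenvalues $\pm s_i(\hat M)$. The projector onto its top $r$ eigenvectors is
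$$P=\frac12\begin{pmatrix}\hat U\\\hat V\end{pmatrix}\begin{pmatrix}\hat U\\\hat V\end{pmatrix}^{\!\top},\qquad\text{and we put }P^\perp=I-P.$$

We use Young's inequality in the form
$$(Y+H)(Y+H)^\top\succeq(1-\theta)YY^\top-(\theta^{-1}-1)HH^\top\qquad(0<\theta<1).\tag{9}$$
It follows by expanding $(\theta Y+H)(\theta Y+H)^\top\succeq0$.

### B.2 Initialization

**Lemma 7.** *With the probability stated in Theorem 5,*
$$\Delta_0\succeq\frac{\alpha^2}6I,\qquad\|W_0\|^2\le3\alpha^2,\qquad Z_0\succeq\alpha^2\Big(\frac{\omega^2}6P-P^\perp\Big).$$

*Proof.* Apply (4) with $u=\sqrt n/50$. With probability at least $1-4e^{-n/5000}$, all singular values of $\tilde F_0$ and $\tilde G_0$ lie in $[5/8,11/8]$. This gives the first two claims.

The $k\times r$ matrix $(F_0^\top\hat U+G_0^\top\hat V)/\sqrt2$ has independent centered Gaussian entries of variance $5\alpha^2/(9n)\ge\alpha^2/(2n)$. By (5), its least singular value is at least $\alpha\omega$, except with probability $(C\upsilon)^{k-r+1}+e^{-c'k}$. In that case $PZ_0P\succeq\alpha^2\omega^2P$.

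Apply (9) with $\theta=1/2$ to $W_0=PW_0+P^\perp W_0$. It gives $Z_0\succeq\frac12\alpha^2\omega^2P-3\alpha^2P^\perp$. The third claim follows because $Z_0\succeq Z_0/3$. ∎

The rest of the proof is deterministic and assumes the conclusions of Lemma 7.

### B.3 Descent and Imbalance

**Lemma 8.** *For all $t\ge0$,*
$$L_{t+1}\le L_t-\frac\eta2g_t^2,\tag{10}$$
$$\frac{\alpha^2}8I\preceq\Delta_t\preceq4\alpha^2I,\qquad\|F_tG_t^\top\|_F\le3\rho,\qquad\|W_t\|^2\le7\rho.\tag{11}$$

*Proof.* Assume (10) at all times before $t$. We derive (11) at time $t$, and then (10).

We have $\|E_0\|_F\le\rho+3\sqrt k\alpha^2\le(1+3c)\rho$. By the RIP,
$$\|E_t\|_F^2\le\frac{2L_t}{1-\delta}\le\frac{2L_0}{1-\delta}\le\frac32\rho^2.\tag{12}$$
Hence $\|F_tG_t^\top\|_F\le3\rho$, and (2) gives $\|R_t\|\le2\rho$.

In the update of the imbalance, the terms linear in $\eta$ cancel:
$$\Delta_{s+1}-\Delta_s=\eta^2\big(G_s^\top R_s^\top R_sG_s-F_s^\top R_sR_s^\top F_s\big).$$
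Summing and using (10), we get $\|\Delta_t-\Delta_0\|\le\eta^2\sum_{s<t}g_s^2\le2\eta L_0\le2c\alpha^2$. This proves the bounds on $\Delta_t$.

In particular $G_t^\top G_t\preceq F_t^\top F_t$, so $\|G_t\|^4\le\|G_tF_t^\top F_tG_t^\top\|\le9\rho^2$. Thus $\|W_t\|^2=\|2G_t^\top G_t+\Delta_t\|\le7\rho$, which completes (11).

For (10), write $\nabla_F=R_tG_t$ and $\nabla_G=R_t^\top F_t$. The increment
$$D=E_{t+1}-E_t=-\eta\big(\nabla_FG_{t+1}^\top+F_t\nabla_G^\top\big)$$
has rank at most $2k$. Since $\|G_{t+1}\|\le2\|W_t\|$, it satisfies $\|D\|_F\le3\eta\|W_t\|g_t$. Also
$$\langle R_t,D\rangle=-\eta g_t^2+\eta^2\langle R_t,\nabla_F\nabla_G^\top\rangle\le-\eta g_t^2+\eta^2\rho g_t^2.$$
Therefore $L_{t+1}-L_t=\langle R_t,D\rangle+\frac12\|\mathcal A(D)\|^2\le-\eta(1-64\eta\rho)g_t^2$, which gives (10). ∎

### B.4 An Indefinite Barrier

Put $q=1+\eta/2$ and $a_t=\min\{3,\ \omega^2q^t/6\}$.

**Lemma 9.** *For all $t\ge0$, we have $Z_t\succeq K_t:=\alpha^2(a_tP-P^\perp)$.*

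*Proof.* **Step 1: the update.** Let $N_t=\mathcal A^*\mathcal A(F_tG_t^\top)-F_tG_t^\top$ and $B_t=S-\operatorname{sym}(N_t)$. By (2), (8) and (11), $\|N_t\|\le3c$ and $\|B_t\|\le\kappa+4c$.

We have $R_t=F_tG_t^\top+N_t-\hat M$. Moreover, $F_t^\top F_t=\frac12(W_t^\top W_t+\Delta_t)$ and $G_t^\top G_t=\frac12(W_t^\top W_t-\Delta_t)$. So (1) reads
$$W_{t+1}=\Big(I+\eta B_t-\frac\eta2Z_t\Big)W_t+\frac\eta2\begin{pmatrix}F_t\\-G_t\end{pmatrix}\Delta_t.\tag{13}$$

**Step 2: the perturbations are small compared with $a_t$.** We claim that
$$\|N_t\|+\alpha^2\rho\le24c\,a_t.\tag{14}$$
By (7), $\alpha^2\rho\le c\omega^2\le6ca_t$. If $a_t\ge1$, the claim follows from $\|N_t\|\le3c$.

If $a_t<1$, then $q^t\le6\omega^{-2}\le\omega^{-4}$. By (11), (13) and $\|I-\frac\eta2Z_s\|\le1$, every step satisfies
$$\|W_{s+1}\|\le(1+2\kappa\eta)\|W_s\|\le q^{4\kappa}\|W_s\|.$$
Hence (2) and (7) give
$$\|N_t\|\le\sqrt k\,\|W_t\|^2\le3\sqrt k\,\alpha^2\omega^{-32\kappa}\le3c\,\omega^2\le18c\,a_t.$$
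This proves (14).

**Step 3: the induction.** Lemma 7 gives $Z_0\succeq K_0$. Assume $Z_t\succeq K_t$, and drop the index $t$.

We first treat the nonlinear term. Put $\tilde W=(I-\frac\eta2Z)W$ and $Y=Z-K\succeq0$. Then $Z^2\preceq2K^2+2Y^2$ and $2\eta\|Y\|\le1$. Since $\|K\|\le3\alpha^2$,
$$\tilde W\tilde W^\top\succeq Z-\eta Z^2\succeq(K-2\eta K^2)+(Y-2\eta Y^2)\succeq K-18\eta\alpha^4I.$$

Next, (13) can be written as
$$W_{t+1}=(I+\eta B)\tilde W+\eta H,\qquad H=\frac\eta2BZW+\frac12\begin{pmatrix}F\\-G\end{pmatrix}\Delta.$$
By (7) and (11), $\|H\|=O((\eta\rho^2+\alpha^2)\sqrt\rho)=O(\alpha^2\sqrt\rho)$. So (9) with $\theta=\eta/4$ gives
$$Z_{t+1}\succeq\Big(1-\frac\eta4\Big)(I+\eta B)K(I+\eta B)-O(\eta\alpha^4\rho)\,I.$$
Replacing $B$ by $S$ changes the right side by $O(\eta\alpha^2\|N\|)$ in norm. By (14), the two errors total $O(c)\,\eta\alpha^2a\le\eta\alpha^2a/6$.

Finally, $S$ commutes with $P$. By (8), the eigenvalues of $I+\eta S$ are at least $1+0.9\eta$ on the range of $P$, and they lie in $[0,1+0.1\eta]$ on the range of $P^\perp$. We have
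$$(1-\tfrac\eta4)(1+0.9\eta)^2\ge1+\tfrac32\eta,\qquad(1-\tfrac\eta4)(1+0.1\eta)^2\le1.$$
Using $a\le3$ and $q^2\le1+\frac43\eta$, we conclude that
$$\alpha^{-2}Z_{t+1}\succeq\Big(1+\frac32\eta\Big)aP-P^\perp-\frac{\eta a}6I\succeq q\,(qaP-P^\perp).$$
Since $Z_{t+1}$ is positive semidefinite, $Z_{t+1}\succeq Z_{t+1}/q$. Together with $qa_t\ge a_{t+1}$, this gives $Z_{t+1}\succeq K_{t+1}$. ∎

### B.5 The Polyak–Łojasiewicz Inequality

**Lemma 10.** *If $a_t=3$, then $g_t^2\ge\frac{\alpha^2}8L_t$.*

*Proof.* Drop the index $t$. Put $\lambda=\alpha^2/8$ and $Q=I-\hat V\hat V^\top$. Lemma 9 says that $Z\succeq\alpha^2(4P-I)$. Its lower right block is $GG^\top\succeq\alpha^2(I-2Q)$, so
$$GG^\top\succeq\tfrac18GG^\top\succeq\lambda(I-2Q).$$

Let $\Pi_1$ be the orthogonal projector onto the column space of $F$. Let $\Pi$ be the one onto the sum of the column spaces of $F$ and $M^\star$. Then $\Pi_2=\Pi-\Pi_1$ is a projector of rank at most $r$. By (11), $F^\top F\succeq\lambda I$, which gives $FF^\top\succeq\lambda\Pi_1$. Therefore
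$$g^2\ge\|F^\top R\|_F^2+\|\Pi_2RG\|_F^2\ge\lambda\big(\|\Pi R\|_F^2-2\|\Pi_2RQ\|_F^2\big).\tag{15}$$

For the first term, $\Pi E=E$ gives $\langle\Pi R,E\rangle=\|\mathcal A(E)\|^2\ge(1-\delta)\|E\|_F^2$. Hence $\|\Pi R\|_F\ge(1-\delta)\|E\|_F$.

For the second term, $\Pi_2E=-\Pi_2M^\star$. It follows that $\Pi_2EQ=\Pi_2E\,(M^\star)^+M^\star Q$, where the pseudoinverse $(M^\star)^+$ has norm $1$. By (8), $\|M^\star Q\|\le\|\hat MQ\|+c\le2c$. Using (2) and $\delta\sqrt r\le c$, we get
$$\|\Pi_2RQ\|_F\le\sqrt r\,\|R-E\|+\|\Pi_2EQ\|_F\le3c\|E\|_F.$$

Substituting both bounds into (15),
$$g^2\ge\lambda\big((1-\delta)^2-18c^2\big)\|E\|_F^2\ge\lambda\,\frac{1+\delta}2\|E\|_F^2\ge\lambda L.\qquad∎$$

### B.6 Completing the Proof

Let $T$ be the first time with $a_T=3$. Then $T=O(\eta^{-1}\log(1/\omega))$, so $\eta\alpha^2T=O(c)$ by (7). Thus $\gamma=1-\eta\alpha^2/16$ satisfies $\gamma^T\ge3/4$.

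By (10), the loss never increases. By (10) and Lemma 10, $L_{t+1}\le\gamma L_t$ for all $t\ge T$. Hence $L_t\le\gamma^{t-T}L_0\le\frac43\gamma^tL_0$ for all $t\ge0$. With (12), this gives
$$\|E_t\|_F^2\le\frac{2L_t}{1-\delta}\le2\rho^2\gamma^t.$$
This proves Theorem 5. ∎
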